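# Three iterations of the Controlled Loosening-up (CLuP) algorithm are necessary and sufficient for ML performance at high SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic's CLuP algorithm attacks binary MIMO maximum-likelihood (ML) detection through a sequence of convex programs with one tuning parameter, the radius. His complexity analysis indicates that a few iterations suffice. We ask for the smallest sufficient number when the radius is tuned to the iteration budget. For large Gaussian systems with $m/n>1/2$, at high signal-to-noise ratio (SNR), the answer is three. With two iterations, the best bit error probability exceeds that of ML by an explicit power of the SNR. With $k\ge3$ iterations, the best relative excess has order $(\log \mathrm{SNR})^{k-1}/\mathrm{SNR}^{k-2}$, and we find its exact constant. We also locate the best radius. It lies just below the ML residual, yet using the ML residual itself costs a factor exponential in the SNR.

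**Index Terms:** Controlled Loosening-up (CLuP); ML detection; MIMO systems; Iteration complexity; Leave-one-out analysis.

## 1 Introduction

Stojnic introduced CLuP in [1] and studied its complexity in [2]. At the parameters examined there, five to ten iterations are enough, and a larger radius lowers the final error but slows the algorithm down. The radius that is best in the long run therefore need not be best for a given number of iterations. We determine the best radius and the best error for every fixed number of iterations, at high SNR.

We use the rescaled model
$$y=Hx_{sol}+w,\qquad H_{ij}\sim N(0,1/m),\qquad w\sim N(0,\tau^2I_m),\qquad m/n\to\alpha>1/2, \tag{1}$$
where $x_{sol}$ is uniform on $\{\pm1\}^n$ and all entries are independent. The SNR is $\gamma=1/\tau^2$. From an independent uniform $x^0\in\{\pm1\}^n$, CLuP computes
$$x^l\in\arg\max\{\langle x^{l-1},x\rangle:\ x\in[-1,1]^n,\ \|y-Hx\|^2\le\rho\tau^2m\}. \tag{2}$$
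If the radius does not exceed the smallest residual over the cube, the iteration returns a point with that residual (the polytope relaxation). In the notation of [2], $\gamma=\alpha/\sigma^2$ and $\rho=r^2/(\alpha\sigma^2)$. A bounded $\rho$ means a bounded scaling $r_{sc}$.

Let $p_k(\rho)$ and $p_{ML}$ be the bit error probabilities of $\mathrm{sign}(x^k)$ and of the ML detector as $n\to\infty$. All statements hold for both lower and upper limits. Put
$$G_k(\rho)=\frac{p_k(\rho)}{p_{ML}}-1,\qquad g=1-\frac1{2\alpha}.$$

**Theorem 1.** *Fix $\alpha>1/2$, $k\ge1$ and $\bar\rho\ge1$. As $\gamma\to\infty$,*
$$\inf_{0\le\rho\le\bar\rho}G_k(\rho)=\begin{cases}\exp\big((1+o(1))\,\gamma/(4\alpha)\big),&k=1,\\[3pt] \gamma^{\,g^{-2}-1+o(1)},&k=2,\\[3pt] (1+o(1))\,\dfrac{g^{-2}+g^{-1}-1}{2}\cdot\dfrac{\big(2(k-1)\log\gamma\big)^{k-1}}{\gamma^{k-2}},&k\ge3.\end{cases}$$
*For $k\ge2$, radii that attain these asymptotics satisfy $1-\rho=\gamma^{-(k-1)+o(1)}$.*

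> **CLuP's iteration count at high SNR**
> 1. Three iterations bring the error probability within a factor $1+o(1)$ of ML. Two do not.
> 2. Each further iteration reduces the gap by a factor of order $\gamma/\log\gamma$. No fixed number of iterations removes it.

The closest earlier work is [2] and its sequel [3], which starts CLuP from the polytope relaxation and observes numerically that three iterations then perform very well. These papers derive per-iteration predictions and evaluate them at selected radii. They give no lower bound on the number of iterations. The case $k=1$ above essentially recovers the error exponent of the polytope relaxation [4], and $p_{ML}$ was bounded in [5].

Rigorous fixed-time state evolutions are now known for iterated smooth saddle problems [6] and for iterated linear programs in the perceptron model [7]. Neither covers (2), nor addresses optimal tuning or exponentially small error probabilities. Among other detectors, message passing is optimal in suitable regimes [8], and local search recovers the whole vector at the ML threshold, where the SNR grows with $n$ [9].

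We borrow three tools: leave-one-out analysis, applied to the polytope relaxation in [10]; stability through nearly active sets, used for the Lasso in [11]; and the second order Stein formula [12]. Section 2 reduces the problem to one coordinate. Section 3 treats the first iteration and Section 4 the later ones.

## 2 CLuP – reduction to one coordinate

Constants $c,C>0$ depend only on $\alpha,k,\bar\rho$, and in Section 4 on the exponent $d$ defined there. We first let $n\to\infty$ with $\gamma$ large and fixed. The terms "whp" (with probability tending to one) and $o_n(1)$ refer to this limit. The symbol $o(1)$ denotes a deterministic quantity that vanishes as $\gamma\to\infty$. We allow the first iteration its own radius $\rho_1\in[0,\bar\rho]$. The choice $\rho_1=0$ gives the algorithm of [3].

After changing signs of the columns $a_i$ of $H$, we take $x_{sol}=\mathbf 1$. The estimates hold for every choice of maximizers in (2). Write
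$$z^l=\mathbf 1-x^l,\qquad u^l=w+Hz^l,\qquad \beta=H^Tw,\qquad b_i=\beta_i+\|a_i\|^2 .$$
Let $P$ project onto $w^\perp$, let $\|v\|_n=\|v\|/\sqrt n$, and let $\mathsf f\{\cdot\}$ be the fraction of coordinates with a given property. We write $Q$ for the Gaussian tail and $\mathrm{clip}$ for projection onto $[-1,1]$.

Fix $\theta\in(1/2,\min(\alpha,1))$. The following hold whp.

* **(E1)** $\|H\|\le C$, $\|w\|^2/m=\tau^2+o_n(1)$ and $\max_i|\|a_i\|-1|=o_n(1)$. The empirical law of $(\beta_i,x_i^0)$ converges, with second moments, to that of an $N(0,\tau^2)$ variable and an independent sign.
* **(E2)** $\|PHz\|\ge c\|z\|$ and $\|w+Hz\|\ge c\tau\sqrt m$ for all $z\ge0$.
* **(E3)** $\|Hv\|\ge c\|v\|$ for all $v$ with at most $\theta n$ nonzero entries.

For (E2), Gordon's inequality [13] says that an $m\times N$ standard Gaussian matrix stretches every nonnegative unit vector by at least $\sqrt{m-1}-\sqrt{N/2}-t$, with probability at least $1-e^{-t^2/2}$. Apply it to $\sqrt m\,PH$ and to $[\sqrt mH,\ w/\tau]$. For (E3), the sparse unit vectors have an $\epsilon$-net of size $2^n(3/\epsilon)^{\theta n}$, and each net point has $\mathbb P(\|Hv\|\le C\epsilon)\le(C'\epsilon)^m$. Take $\epsilon$ small.

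### First step – Forming the Lagrangian iterations

For $q\in[-1,1]^n$ and $\mu\ge0$, a *step* is
$$z\in\arg\min_{z\in[0,2]^n}\tfrac12\|w+Hz\|^2+\mu\langle q,z\rangle,\qquad u=w+Hz,\qquad\lambda=H^Tu+\mu q. \tag{3}$$
The vectors $u,\lambda$ do not depend on the minimizer. We have $z_i=0$ where $\lambda_i>0$, and $z_i=2$ where $\lambda_i<0$. For $\mu=\infty$ we minimize $\langle q,z\rangle$ alone. Comparing objective values shows that $\|u\|$ is nondecreasing in $\mu$.

A *run* with multipliers $\mu_l=t_l\tau$, $l\le j\le k$, uses $q=x^{l-1}$ in step $l$. By Lagrange duality, CLuP is a run with random multipliers $\hat\mu_l=\hat t_l\tau\in[0,\infty]$, and
$$\hat\mu_l>0\ \Rightarrow\ \|u^l\|^2\le\rho\tau^2m,\qquad \hat\mu_l<\infty\ \Rightarrow\ \|u^l\|^2\ge\rho\tau^2m, \tag{4}$$
with $\rho_1$ in place of $\rho$ when $l=1$.

For finite $\mu$, let $\zeta$ be the projection of $-\beta-\mu q$ onto $[0,2]^n$. Adding $\langle\lambda,\zeta-z\rangle\ge0$ and $\langle\zeta+\beta+\mu q,z-\zeta\rangle\ge0$ gives $\|Hz\|^2+\|\zeta\|^2\le C\|z\|\|\zeta\|$. By (E2),
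$$c\|\zeta\|\le\|z\|\le C\|\zeta\|. \tag{5}$$

The first CLuP iterate has $\|u^1\|_n\le C\tau$, so $\|z^1\|_n\le C\tau$ by (E2). This excludes $\hat\mu_1=\infty$. Also $\zeta_i\ge\min(\hat\mu_1,2)$ whenever $x_i^0=-1$ and $\beta_i\le0$. Hence $\hat t_1\le t_0$ whp, for a constant $t_0$.

Call a multiplier vector *admissible* if it is finite and $t_1\le t_0$. We have $\zeta_i\le|\beta_i|+\mu_1$ in the first step, and $\zeta_i\le|\beta_i|+2\cdot1\{z_i^{l-1}>1\}$ afterwards. So every admissible run satisfies
$$\|z^l\|_n+\|u^l\|_n\le C\tau. \tag{6}$$

### Second step – Stability

Consider two steps with bounded $\|H\|,\|w\|_n,\mu$, at distance
$$D=\|H-H'\|+\|w-w'\|_n+\|q-q'\|_n+|\mu-\mu'|\le1.$$
Their objectives differ by $O(Dn)$ on the cube. The first objective at $z'$ exceeds its minimum by at least $\frac12\|H(z-z')\|^2$. Therefore
$$\|H(z-z')\|_n+\|u-u'\|_n+\|\lambda-\lambda'\|_n=O(\sqrt D), \tag{7}$$
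uniformly in $n$.

Gaussian and Hamming concentration [14] imply that two sets of data $(H,w,x^0)$, each with probability bounded away from zero, are at vanishing distance in this metric. This gives the following principle.

**(C)** A bounded statistic is within $o_n(1)$ of its mean if, on an event that holds whp, it has a modulus of continuity independent of $n$.

**Lemma 1.** *There are constants $\epsilon_0\in(0,1)$ and $\theta'<\theta$ such that, for each deterministic admissible multiplier vector, whp*
$$\phi_l:=\mathsf f\{\lambda_i^l\le\epsilon_0\tau\}\le\theta'\quad\text{for all }l.$$

*Proof.* First consider one step with $q=x^0$ or $q=\mathbf1$. Let $u^-$ be the residual when $z_1$ is fixed at zero. It is independent of $(a_1,q_1)$. If $a_1^Tu^-+\mu q_1>0$, the restricted solution is optimal and $\lambda_1$ equals this number. Given $u^-$, the variable $a_1^Tu^-$ is centered Gaussian, with standard deviation at least $c\tau$ whp by (E2). Thus
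$$\mathbb P(\lambda_1>3\epsilon_0\tau)\ge\tfrac12-C\epsilon_0-o_n(1).$$
Exchangeability, (7) and (C) give $\mathsf f\{\lambda_i\le2\epsilon_0\tau\}\le\frac12+C\epsilon_0$ whp. This covers $l=1$.

Let $l\ge2$ and $\mu_l\le\sqrt\tau$. Compare step $l$ with the step that has the same multiplier and $q=\mathbf1$, marked by primes. By (5), $\|z'\|_n\le C\tau$. The inequality $\langle\lambda^l-\lambda',z^l-z'\rangle\le0$ and (6) give
$$\|u^l-u'\|^2\le\mu_l\langle z^{l-1},z^l-z'\rangle\le C\tau^{5/2}n.$$
Hence $\|\lambda^l-\lambda'\|_n\le C\tau^{5/4}$ and $\phi_l\le\frac12+C\epsilon_0+o(1)$.

If $\mu_l>\sqrt\tau$, then $\lambda_i^l\le\tau$ forces $z_i^{l-1}>1/2$ or $(H^Tu^l)_i\le-\sqrt\tau/4$. By (6), $\phi_l\le C\tau$. Choosing $\epsilon_0$ small finishes the proof. ∎

In (7), both $z$ and $z'$ are supported in $\{\lambda_i\le\epsilon_0\tau\}\cup\{|\lambda_i-\lambda'_i|>\epsilon_0\tau\}$, and this set contains $\{\lambda_i'\le0\}$. So (E3) and induction on $l$ give the following.

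**(S)** Suppose a run has $\phi_l\le\theta'$ for all $l$. Every run with data and multipliers within distance $D$ satisfies
$$\|z^l-z'^l\|_n\le\omega(D),\qquad\mathsf f\{\lambda_i'^l\le0\}\le\phi_l+\omega(D),$$
where $\omega(D)\to0$ as $D\to0$, uniformly in $n$. Either run may use a different noise vector in each step.

### Third step – Removing one column

**Lemma 2.** *Fix an admissible $(\mu_1,\dots,\mu_j)$ and numbers $\bar\phi_l\le\theta'$ such that $\phi_l\le\bar\phi_l$ whp. Every sequence of dimensions has a subsequence along which*
$$\langle u^l,w\rangle/\|w\|^2\to\kappa_l,\qquad\langle Pu^l,Pu^i\rangle/m\to\Sigma_{li}$$
*in probability, with deterministic limits, and $(b_1,x_1^0,\dots,x_1^j)$ converges in law to $(B,X_0,\dots,X_j)$, where*
$$X_l=\mathrm{clip}\left(\frac{\kappa_lB+\eta_l+\mu_lX_{l-1}-\sum_{1\le i<l}\Gamma_{li}X_i}{\Gamma_{ll}}\right). \tag{8}$$
*Here $B\sim N(1,\tau^2)$, the sign $X_0$, and $\eta\sim N(0,\Sigma)$ are independent. The coefficients $\Gamma$ may be random and depend on these variables, but*
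$$1-\bar\phi_l/\alpha\le\Gamma_{ll}\le1,\qquad|\Gamma_{li}|\le C\bar\phi_l\,\mu_{i+1}\cdots\mu_l\quad(i<l). \tag{9}$$
*Moreover, $\Gamma_{11}=\kappa_1=1-\mathbb P(|X_1|<1)/\alpha$.*

*Proof.* The limits $\kappa,\Sigma$ exist along a subsequence by (C) and (S). We use the following consequence of [12]. For $Y\sim N(\bar y,vI_m)$ and an $L$-Lipschitz $f:\mathbb R^m\to\mathbb R^m$,
$$\mathbb E\big(\langle Y-\bar y,f(Y)\rangle-v\,\mathrm{div}f(Y)\big)^2\le v\,\mathbb E\|f(Y)\|^2+v^2mL^2. \tag{10}$$

Put $a=a_1$ and $\tilde w=w+a$. Let $\mathcal F$ be generated by $\tilde w$ and by the other columns and starting coordinates. Given $\mathcal F$,
$$a\sim N\left(\frac{\tilde w}{1+m\tau^2},\ \frac{\tau^2}{1+m\tau^2}I\right). \tag{11}$$

Consider runs on the other $n-1$ columns, with noise $w^i$ in step $i$ and $\|w^i-\tilde w\|\le2$. The restriction of the full run is one of them, with $w^i=\tilde w-x_1^ia$. By (S), there is an $\mathcal F$-measurable event, holding whp, on which the remaining columns satisfy the norm bound in (E1) and (E3), and all these runs have $\mathsf f\{\lambda_i^l\le0\}\le\bar\phi_l+o_n(1)$.

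On this event the runs are unique, and hence continuous in $(w^i)$. They are affine wherever the sets of coordinates at $0$ and at $2$ are fixed. Solving $\lambda^l_F=0$ on the free set $F=\{i:0<z_i^l<2\}$ gives
$$dz^l_F=(H_F^TH_F)^{-1}\big(\mu_l\,dz_F^{l-1}-H_F^T\,dw^l\big).$$
Put $J_{li}=\partial u^l/\partial w^i$. Then $J_{ll}$ is a projection of rank $m-|F|$. For $i<l$, the matrix $J_{li}$ has rank at most $|F|$ and norm at most $C\mu_{i+1}\cdots\mu_l$. So the runs are Lipschitz in $(w^i)$, uniformly in $n$, and $\Gamma_{li}=\mathrm{tr}J_{li}/m$ satisfies (9) up to $o_n(1)$.

For $\xi\in[-1,1]^j$, let $U^l(a,\xi)$ be the residual with $w^i=\tilde w-\xi_ia$, and set $U^l=U^l(0,0)$. Apply (10) under (11) to $f(a)=U^l(a,\xi)-U^l$, extended outside $\|a\|\le2$ by projecting onto that ball. This $f$ has bounded norm and Lipschitz constant, so
$$a^TU^l(a,\xi)=a^TU^l-\sum_{i\le l}\Gamma_{li}\xi_i+o_n(1).$$
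The left side is Lipschitz in $\xi$, uniformly in $n$. Using a finite net with mesh tending slowly to zero, we may substitute $\xi_i=x_1^i$, with $\Gamma$ evaluated at a nearest net point. Thus
$$\lambda_1^l=a^TU^l-\sum_{i\le l}\Gamma_{li}x_1^i+\mu_lx_1^{l-1}+o_n(1),\qquad x_1^l=\mathrm{clip}\big(x_1^l+\lambda_1^l/\Gamma_{ll}\big). \tag{12}$$

Split $U^l$ into its components along and orthogonal to $\tilde w$. We have $a^T\tilde w=b_1$ and $\|U^l-u^l\|=O(1)$. So (11) shows that $(b_1,(a^TU^l)_l)$ converges in law to $(B,(\kappa_lB+\eta_l)_l)$, independently of $x_1^0$. Passing to a further subsequence in (12) gives (8).

Finally, the first residual is a globally 1-Lipschitz function of the noise, by monotonicity of the optimality conditions. For fixed $\xi_1$, the noise $w+(1-\xi_1)a$ is isotropic Gaussian and independent of the other columns. Applying (10) in this noise gives $\Gamma_{11}=\kappa_1+o_n(1)$. Applying it to the full system gives $1-|F|/m=\kappa_1+o_n(1)$ for the first free set. For $l=1$, the argument of clip in (12) has an atomless limit law. So $\mathbb E|F|/n\to\mathbb P(|X_1|<1)$. ∎

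We call the laws in Lemma 2 *limit laws*. The next lemma carries them over to CLuP's random multipliers.

**Lemma 3.** *Let $\mathcal M$ be a compact set of admissible vectors, and let $\psi$ be bounded and lower semicontinuous. Suppose $\mathbb E\psi(B,X)>L$ under every limit law of every $\mu\in\mathcal M$. Then whp $\frac1n\sum_i\psi(b_i,x_i^0,\dots,x_i^j)>L$ for all $\mu\in\mathcal M$ simultaneously.*

*Proof.* For fixed $\mu$ the limit laws form a compact set. Since $\psi$ is an increasing limit of bounded Lipschitz functions, one of them has expectation above $L+\epsilon$ under all these laws, for some $\epsilon>0$. By exchangeability, (C) and (S), its empirical mean exceeds $L+\epsilon/2$ whp. By (S), that mean exceeds $L$ on a neighborhood of $\mu$ that does not depend on $n$. Finitely many such neighborhoods cover $\mathcal M$. ∎

Upper bounds follow by applying the lemma to $-\psi$.

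### Fourth step – Comparing with ML

Return briefly to a random $x_{sol}$. If all other symbols are revealed, the posterior mean of $x_{sol,i}$ is $\tanh(\gamma b_i)$, where $b_i=a_i^T(y-\sum_{l\ne i}a_lx_{sol,l})$. The detector $\mathrm{sign}(b_i)$ has limiting error probability $p=Q(\sqrt\gamma)$, the classical matched filter bound. Hence any detector $\hat x$ has error probability
$$p+o_n(1)+\mathbb E\,\frac1n\sum_i\tanh(\gamma|b_i|)\,1\{\hat x_i\ne\mathrm{sign}\,b_i\}. \tag{13}$$
The sum is unchanged by the reduction to $x_{sol}=\mathbf1$.

**Lemma 4.** *We have $p\le p_{ML}\le p(1+e^{-c\gamma})$. The squared ML residual is at least $(1-e^{-c\gamma})\tau^2m$ whp.*

*Proof.* The lower bound on $p_{ML}$ is (13). Let $I$ be the ML error set, $f=|I|/n$ and $z=2\cdot1_I$. Comparison with $z=0$, together with (E1), gives
$$\|Hz\|_n^2\le-\tfrac2n\langle\beta,z\rangle\le4\tau f\sqrt{2\log(2/f)}+o_n(1).$$
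By (E2), $f\le e^{-c\gamma}$ whp. The second inequality then gives the claim about the residual.

For fixed small $f_0$, whp $\|H_I^TH_I-\mathrm{Id}\|\le C\sqrt{f_0\log(1/f_0)}$ for all $|I|\le f_0n$ [15, Ch. 9]. So the left side of the display is $(4-o(1))f$, and $f\le e^{-0.45\gamma}$. Using the same bound again, $v=(H_I^TH_I-\mathrm{Id})z_I$ satisfies $\|v\|_n^2\le C\gamma e^{-0.9\gamma}$.

Flipping one $i\in I$ cannot lower the residual, so $1+\beta_i\le-v_i+o_n(1)$. With $h=e^{-\gamma/10}$ we obtain, whp,
$$f\le Q\big((1-2h)\sqrt\gamma\big)+C\gamma e^{-0.9\gamma}/h^2\le p(1+e^{-c\gamma}).\qquad∎$$

For a limit law, define
$$\mathcal D^-=\mathbb E\big[\tanh(\gamma|B|)1\{BX_k<0\}\big],$$
and define $\mathcal D^+$ likewise with $BX_k\le0$. By (13) and Lemmas 3 and 4, uniform lower bounds on $\mathcal D^-/p$ and upper bounds on $\mathcal D^+/p$ give the same bounds on $G_k$. The only errors are a factor $1+o(1)$ and a term $O(e^{-c\gamma})$.

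The density of $\gamma B$ at $\ell$ is $p_*e^{\ell-\ell^2/(2\gamma)}$, where $p_*=e^{-\gamma/2}/\sqrt{2\pi\gamma}=(1+o(1))p$. Put
$$\Psi(s)=2\int_0^{s_+}\sinh(\ell)\,e^{-\ell^2/(2\gamma)}d\ell,\qquad\text{so that}\qquad e^{-s^2/(2\gamma)}\le\frac{\Psi(s)}{2\cosh s-2}\le1\quad(s>0).$$
If $R,R'\ge0$ have the same law and are independent of $B$, then
$$\mathbb E\big[\tanh(\gamma|B|)1\{-R'<B<R\}\big]=p_*\,\mathbb E\Psi(\gamma R). \tag{14}$$
The part with $B>0$ contributes at least half of this.

## 3 CLuP – first iteration performance analysis

Fix $t_1\le t_0$. By Lemma 2,
$$X_1=\mathrm{clip}(B+N_1),\qquad N_1=(\eta_1+\mu_1X_0)/\kappa_1 .$$
The variable $B-1+N_1$ is symmetric, atomless and sub-Gaussian at scale $\tau$. Hence $\mathbb P(|X_1|<1)=\frac12-O(e^{-c\gamma})$, and so $\kappa_1=g+o(1)$. By Lemma 3, for each $\epsilon=\epsilon(\gamma)>0$, whp all admissible runs satisfy
$$\mathsf f\{z_i^1\ge\epsilon\}\le Ce^{-c\epsilon^2\gamma}. \tag{15}$$
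The negative part $\lambda_-^1$ is supported where $z_i^1=2$. So Cauchy–Schwarz gives $\|\lambda_-^1\|_1\le e^{-c\gamma}n$.

Next,
$$\|u^1\|^2=\langle u^1,w\rangle-2\|\lambda^1_-\|_1-\mu_1\langle x^0,z^1\rangle .$$
A centered Gaussian $Y$ satisfies $\mathbb E(Y+s)_+-\mathbb E(Y-s)_+=s$. This gives $\mathbb E[X_0(1-X_1)]=-\mu_1/(2\kappa_1)+O(e^{-c\gamma})$. Therefore, whp,
$$\frac{\|u^1\|^2}{m\tau^2}=g+\frac{t_1^2}{2\alpha g}+o(1). \tag{16}$$
By (7), this holds for all $t_1\le t_0$ simultaneously. We collect the consequences.

**Theorem 2** (First iteration). *Let $\rho_1$ converge as $\gamma\to\infty$, and put*
$$\rho_*=\max(\lim\rho_1,g),\qquad S=\frac{\rho_*}{g^2}-1,\qquad V=S+\frac{2\alpha(\rho_*-g)}{g}.$$
*Whp $\hat t_1^2=2\alpha g(\rho_*-g)+o(1)$. For such multipliers, $N_1$ has variance $(V+o(1))\tau^2$, and its Gaussian part has variance $(S+o(1))\tau^2$. Moreover,*
$$p_1=\exp\big(-(1+o(1))\gamma g^2/(2\rho_*)\big).$$

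*Proof.* Combine (4) with (16). Since $\Sigma_{11}=\lim\|u^1\|^2/m-\kappa_1^2\tau^2$, we get $\Sigma_{11}=(\rho_*-g^2+o(1))\tau^2$, and the variances follow. The last claim is the Gaussian tail estimate for $B+N_1$, together with Lemma 3. ∎

Note that $S\ge1/g-1>0$.

### 3.1 Numerical check – first iteration

Take $\alpha=0.8$, $1/\sigma^2=13$ dB and $r=0.1594$, as in [2]. Then $\rho=0.634$. Dropping the $o(1)$ terms above gives $\hat t_1=0.394$, $\langle x^0,z^1\rangle/n=-0.1315$ and $p_1=\mathbb P(B+N_1<0)=0.0457$. The last two values are reported in [2] as $-0.1314$ and $0.0456$.

## 4 CLuP – $k$-th iteration performance analysis

Let $k\ge2$. Let $\gamma\to\infty$ along a sequence on which $\rho_1$ converges and
$$\frac{\log\big(1/(1-\rho)_+\big)}{\log\gamma}\to d\in[0,\infty]. \tag{17}$$
Any sequence of radii has such a subsequence. From now on, $t_1$ is restricted to the range given in Theorem 2.

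### First step – From the radius to the multipliers

Consider step $l\ge2$ of an admissible run, with multiplier $\mu=t\tau$. For $0<\epsilon\le1/2$ put
$$\nu=\frac{\|z^l\|_n^2}{\tau^2},\qquad\pi=\mathsf f\{z_i^{l-1}>\epsilon\},\qquad\delta=\frac{\|w\|^2-\|u^l\|^2}{n\tau^2},\qquad\phi=\phi_l.$$
Up to additive $o_n(1)$ terms, uniform in $t$,
$$\begin{aligned}cQ(t+1)\le\nu&\le C\big(e^{-(1-\epsilon)^2t^2/2}+\min(t^2,\gamma)\,\pi\big),\\ \phi&\le Q\big((1-\epsilon)t-2\big)+\pi+C\nu,\\ c\nu-Ct^2\pi\le\delta&\le C\sqrt{\nu\,\phi\log(3/\phi)}.\end{aligned} \tag{18}$$

The first line follows from (5), (E1) and
$$\tau\,1\{\beta_i\le-\mu-\tau\}\le\zeta_i\le\big(-\beta_i-(1-\epsilon)\mu\big)_++2\min(\mu,1)\,1\{z_i^{l-1}>\epsilon\}.$$
For the second, $\lambda_i^l\le\tau$ forces $z_i^{l-1}>\epsilon$, or $(H^THz^l)_i<-\tau$, or $\beta_i\le2\tau-(1-\epsilon)\mu$.

For the third, $\langle\lambda^l,z^l\rangle\le0$ gives
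$$\|w\|^2-\|u^l\|^2\ge\|Hz^l\|^2+2\mu\langle x^{l-1},z^l\rangle\ge c\|z^l\|^2-2\mu\sqrt{\pi n}\,\|z^l\|.$$
In the other direction, $\|w\|^2-\|u^l\|^2\le-2\langle\beta,z^l\rangle$. On the support of $z^l$, the squares $\beta_i^2$ sum to at most $n(C\tau^2\phi\log(3/\phi)+o_n(1))$ by (E1). Cauchy–Schwarz finishes the bound.

We also use $\mathsf f\{z_i^l>\epsilon\}\le\nu/(\gamma\epsilon^2)$, which is Markov's inequality.

**Finite $d$.** Take $\epsilon=1/\log\gamma$. Assume inductively that $\pi\le\gamma^{-1-d+o(1)}$, which holds for $l=2$ by (15). If $t^2=(2d'+o(1))\log\gamma$ with $0\le d'<d+1$, then (18) gives
$$\nu=\gamma^{-d'+o(1)},\qquad\phi\le\gamma^{-d'+o(1)},\qquad\delta=\gamma^{-d'+o(1)}.$$
Now $\delta$ is nonincreasing in $t$, and (4) compares it with $\alpha(1-\rho)=\gamma^{-d+o(1)}$. Taking $d'$ on either side of $d$ (only above it if $d=0$) shows that whp
$$\hat t_l^2=(2d+o(1))\log\gamma. \tag{19}$$
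Taking $d'=d$ continues the induction.

We have $\kappa_l-1=O(\sqrt\nu)$, and $\Sigma_{ll}\asymp\tau^2\nu$ by (E2). So on the compact set of multipliers described by (19), we may use Lemma 2 with
$$\bar\phi_l\le\gamma^{-d+o(1)},\qquad|\kappa_l-1|\le\gamma^{-d/2+o(1)},\qquad\Sigma_{ll}=\gamma^{-1-d+o(1)}\qquad(l\ge2). \tag{20}$$

**Infinite $d$.** Put $T^2=\min\{\log(1/(1-\rho)_+),\,c_1\gamma\}$ with $c_1$ small. Then $T^2/\log\gamma\to\infty$. Take $\epsilon=1/2$ and $T_l=4^{-l}T$. Assume $\pi\le e^{-T_l^2}$, which holds for $l=2$ by (15).

At $t=T_l$, (18) gives $\delta>2\alpha e^{-T^2}$. Hence $\hat t_l\ge T_l$ by (4) and monotonicity. For every finite $t\ge T_l$, (18) gives
$$\nu,\ \phi\le e^{-T_l^2/10}. \tag{21}$$
This continues the induction as long as the multipliers are finite.

### Second step – Tight radii ($d=0$)

Here $\mu_l\le\gamma^{-1/2+o(1)}$ and $\Sigma_{kk}=\gamma^{-1+o(1)}$. By (6) and Lemma 1, also $|\kappa_l|\le C$, $\Sigma_{ll}\le C\tau^2$ and $\Gamma_{ll}\ge c$.

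For a large constant $C'$, the event $\{\eta_k<-\sqrt{\Sigma_{kk}},\ \max_l|\eta_l|\le C'\tau\}$ has probability at least $c$. Suppose it occurs and $0<B<\gamma^{-2/3}$. Then (8) gives $|X_l|\le C\tau$ for $l\ge1$. The numerator in (8) at $l=k$ is at most
$$C\gamma^{-2/3}-\gamma^{-1/2-o(1)}+\gamma^{-1+o(1)}<0 .$$
By (14),
$$\mathcal D^-/p_*\ge c\,\Psi(\gamma^{1/3}). \tag{22}$$

### Third step – Intermediate radii ($0<d<\infty$)

Put $\bar\mu=\sqrt{2d\log\gamma/\gamma}$, so that $\mu_l=(1+o(1))\bar\mu$ for $l\ge2$. Define
$$N=\bar\mu^{k-1}N_1+\sum_{l=2}^k\bar\mu^{k-l}\eta_l,\qquad N^*=\bar\mu^{k-1}|N_1|+\sum_{l=2}^k\bar\mu^{k-l}|\eta_l|.$$
By (9) and (20), the argument of clip in (8), for $l\ge2$, equals
$$B+\eta_l+\bar\mu X_{l-1}+o(1)\Big(|B|+|\eta_l|+\sum_{1\le i<l}\bar\mu^{l-i}|X_i|\Big).$$
Clipping does not increase absolute values. By induction, the last argument is therefore $(1+o(1))B+O(N^*)$. So $BX_k\le0$ forces $|B|\le CN^*$.

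Let $\Omega$ be the event that $|N_1|$ and all $|\eta_l|$, $l\ge2$, are below a small constant. Then $\mathbb P(\Omega^c)\le e^{-c\gamma}$. On $\Omega$, no clipping occurs when $|B|\le CN^*$, and
$$X_k=(1+o(1))B+N+o(1)N^*.$$
The triple $(N,N^*,1_\Omega)$ is independent of $B$, and its law is unchanged when $N$ is negated. So (14) gives, for some $\varepsilon=o(1)$,
$$\mathbb E\big[1_\Omega\Psi(\gamma N-\varepsilon\gamma N^*)\big]\le\frac{\mathcal D^-}{p_*}\le\frac{\mathcal D^+}{p_*}\le\mathbb E\Psi(\gamma N+\varepsilon\gamma N^*)+\mathbb E\big[1_{\Omega^c}\Psi(C\gamma N^*)\big]. \tag{23}$$

The first and last terms of $\gamma N$ have variances
$$s_1^2=(V+o(1))(2d\log\gamma)^{k-1}\gamma^{2-k},\qquad s_2^2=\gamma^2\Sigma_{kk}=\gamma^{1-d+o(1)}. \tag{24}$$
The other terms have standard deviation $o(s_2)$.

These two terms cannot cancel. Indeed,
$$\langle Pu^1,Pu^k\rangle=\langle\lambda^1-\mu_1x^0-\kappa_1\beta,\ z^k\rangle+o_n(1)\,n.$$
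The term with $\lambda^1$ is at least $-2\|\lambda_-^1\|_1\ge-2e^{-c\gamma}n$. The other two are $o(1)\tau\sqrt n\,\|z^k\|$, because $z^k$ is supported on a fraction $o(1)$ of the coordinates. Thus $\Sigma_{1k}\ge-o(1)\sqrt{\Sigma_{11}\Sigma_{kk}}$.

Write $s^2=\gamma^2\mathbb EN^2$. Let $Z$ be the Gaussian part of $\gamma N$, with variance $s_Z^2$. We have shown
$$(1-o(1))(s_1^2+s_2^2)\le s^2\le(1+o(1))(s_1+s_2)^2,\qquad s_Z^2\ge(1-o(1))\Big(\frac SVs_1^2+s_2^2\Big). \tag{25}$$
In particular $s_Z\asymp s$, and every term of $\gamma N^*$ is sub-Gaussian at scale $s$. We evaluate (23) in three ways.

**(a) Any $d$.** With probability at least $c$, the event $\Omega$ occurs and $\gamma N-\varepsilon\gamma N^*\ge s_Z$. So
$$\mathcal D^-/p_*\ge c\,\Psi(s_Z),\qquad s_Z\ge\gamma^{(1-d)/2-o(1)}. \tag{26}$$

**(b) $k\ge3$ and $d>1$.** Here $s\to0$, and $s$ is at least a negative power of $\gamma$. We have $\Psi(x)=(1+o(1))x_+^2$ for $x=o(1)$, and $\Psi(x)\le x^2e^{|x|}$ always. By the sub-Gaussian bounds, both ends of (23) equal $(1+o(1))\mathbb E(\gamma N)_+^2$. By symmetry of $N$,
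$$\mathcal D^\pm/p_*=(1+o(1))\,s^2/2. \tag{27}$$

**(c) $k=2$ and $d\ge1$.** Here $s_Z=\gamma^{o(1)}$ and $s_Z^2\ge(2dS-o(1))\log\gamma$, with equality if $d>1$. The event $\{s_Z^2\le Z\le2s_Z^2,\ X_0=1\}$ has probability $\exp(-(\frac12+o(1))s_Z^2)$.

Given $Z$ in this range, each Gaussian term of $\gamma N$ has mean $O(s_Z^2)$ and standard deviation $O(s_Z)$. So $\gamma N^*\le Cs_Z^2$ with conditional probability at least $1/2$. In that case $\Omega$ occurs, and the first $\Psi$ in (23) is at least $\exp((1-o(1))s_Z^2)$. Hence
$$\mathcal D^-/p_*\ge\exp\big((\tfrac12-o(1))s_Z^2\big)\ge\gamma^{dS-o(1)}. \tag{28}$$

For $d>1$, the bound $\Psi(x)\le e^x$ and Hölder's inequality give the matching estimate $\mathcal D^+/p_*\le\gamma^{dS+o(1)}$. The last term of (23) is negligible by Cauchy–Schwarz.

### Fourth step – Loose radii ($d=\infty$)

The multipliers may now be very large or infinite. We use Lemma 2 until one of them becomes large, and then show that the signs essentially stop changing.

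Put $h=\gamma^{-k-3}$ and $M=h^{-2}$. Let $j\in\{1,\dots,k\}$ be the largest index such that $\hat\mu_2,\dots,\hat\mu_j\le M$.

**After iteration $j$.** Suppose $j<k$. Define
$$I_0=\{i:|x_i^j|\le h\},\qquad I_1=\{i\notin I_0:x_i^{j+1}\ne\mathrm{sign}\,x_i^j\}.$$
If $\hat\mu_{j+1}=\infty$, then $I_1$ is empty. Otherwise, optimality gives $|(\beta+H^THz^{j+1})_i|\ge Mh=1/h$ on $I_1$. The vector $z^{j+1}$ vanishes outside $I_1\cup\{x_i^j\le h\}$. So, whp,
$$\mathsf f(I_1)\le e^{-\gamma^2}+Ch^2\big(\mathsf f(I_1)+\mathsf f\{x_i^j\le h\}\big),$$
and the term $Ch^2\mathsf f(I_1)$ can be absorbed on the left.

For $l>j$, the point $x^l$ is feasible for iteration $l+1$. Thus $\langle x^l,x^{l+1}\rangle\ge\|x^l\|^2$, which gives $\|x^{l+1}-x^l\|^2\le\|x^{l+1}\|^2-\|x^l\|^2$. Summing,
$$\|x^k-x^{j+1}\|_n^2\le k\big(1-\|x^{j+1}\|_n^2\big)\le k\,\mathsf f(I_0\cup I_1).$$
So $x^k$ and $x^j$ have the same strict sign outside a fraction $(k+1)\mathsf f(I_0\cup I_1)$ of the coordinates.

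It follows that the empirical sum in (13) is at least $\frac1n\sum_i\psi(b_i,x_i^j)-Ce^{-\gamma^2}$, where
$$\psi(b,x)=\tanh(\gamma|b|)1\{bx<0\}-(k+1)1\{|x|\le h\}-Ch^2\,1\{x\le h\}.$$
This bound also holds when $j=k$. The function $\psi$ is bounded and lower semicontinuous.

**Up to iteration $j$.** For each of the $k$ possible values of $j$, we apply Lemma 3 on the compact set where $\tau T_l\le\mu_l\le M$ for $2\le l\le j$. Define
$$\bar X_1=\mathrm{clip}(B+N_1),\qquad\bar X_l=\mathrm{clip}(B+\mu_l\bar X_{l-1}).$$
By (21), the quantities $\bar\phi_l$, $|\kappa_l-1|$ and $\Sigma_{ll}$, for $l\ge2$, are smaller than every power of $1/\gamma$. Outside an event of probability $Ce^{-\gamma^2/2}$ we have $|B|,|N_1|\le\gamma$ and $|\eta_l|\le\gamma\sqrt{\Sigma_{ll}}$. There (8) and (9) give $|X_j-\bar X_j|\le h$.

The argument of clip in $\bar X_j$ increases in $B$ with slope at least one. Its zero $B^*$ depends only on $N_1$, and $|B^*|\le|N_1|$. Outside the exceptional event, $B<B^*-2h$ implies $X_j<-h$, and $B>B^*+2h$ implies $X_j>h$. Put
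$$W=\mathbb E\big[\tanh(\gamma B)1\{0<B<B^*-2h\}\big].$$
Splitting at $B=1/\gamma$ shows that $\mathbb P(B<B^*-2h)\le C(p+W)$.

The logarithm of the density of $B$ has slope $O(\gamma^2)$ on $[-2\gamma,2\gamma]$. Compare the interval $|B-B^*|\le2h$ with the interval of length $\gamma^{-2}$ just below it. This gives
$$\mathbb P(|X_j|\le h)\le C\gamma^2h(p+W),\qquad\mathbb P(X_j\le h)\le C(p+W).$$
Therefore
$$\mathbb E\psi(B,X_j)\ge W/2-C\gamma^{-k-1}p. \tag{29}$$

To bound $W$, let $N_1<0$, $v=\min(|N_1|,1)$ and $\underline\mu=\tau T_k\le1$. If $B\le\frac12(\underline\mu/2)^{k-1}v$, induction gives $\bar X_l\le-\frac12(\underline\mu/2)^{l-1}v$. Hence $B^*\ge c(\tau T)^{k-1}v$.

For $1\le\ell\le\sqrt\gamma$ we have $\mathbb P(N_1\le-\ell\tau)\ge e^{-C\ell^2}$. So (14), (29) and Lemmas 3 and 4 yield
$$G_k\ge c\,e^{-C\ell^2}\,\Psi\big(c\,\ell\,T^{k-1}\gamma^{1-k/2}\big)-C\gamma^{-k-1}. \tag{30}$$

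Taking $\ell=1$ gives
$$G_k\ge c\min\big(1,\ T^{2k-2}\gamma^{2-k}\big). \tag{31}$$
If $k=2$, or if $T\asymp\sqrt\gamma$, the argument of $\Psi$ in (30) is at least $c\ell T$. Taking $\ell$ to be a small constant multiple of $T$ then gives
$$G_k\ge e^{cT^2}. \tag{32}$$

### 4.1 CLuP – summary of the $k$-th iteration performance analysis

**Theorem 3** (All radii). *Let $k\ge2$, let $d$ be as in (17), and let $S,V$ be as in Theorem 2.*

1. *If $d<1$, then $G_k\ge\exp(\gamma^{(1-d)/4})$ for large $\gamma$.*
2. *Let $k=2$. If $1\le d<\infty$, then $G_2\ge\gamma^{dS-o(1)}$, with equality when $d>1$. If $d=\infty$, then $G_2$ exceeds every power of $\gamma$.*
3. *Let $k\ge3$. If $1\le d\le k-1$, then $G_k\ge\gamma^{1-d-o(1)}$, with equality when $d>1$. If $k-1\le d<\infty$, then*
$$G_k\ge(1-o(1))\,\frac V2\,(2d\log\gamma)^{k-1}\gamma^{2-k},$$
*with equality when $d>k-1$. If $d=\infty$, then $G_k\,\gamma^{k-2}/(\log\gamma)^{k-1}\to\infty$.*
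4. *If $1-\rho\le e^{-c\gamma}$ for some fixed $c>0$, then $G_k\ge e^{c'\gamma}$ for some $c'>0$. This covers every radius in the allowed range that is at least the ML residual.*

*Proof.* Part 1 follows from (22) and (26). Part 2 follows from case (c) and (32). Part 3 follows from (24)–(27) and (31). Part 4 follows from (32) and Lemma 4. ∎

*Proof of Theorem 1.* For $k=1$, the exponent $g^2/\rho_*$ in Theorem 2 is largest at $\rho_*=g$. Since $p_{ML}=e^{-(1+o(1))\gamma/2}$ and $1-g=1/(2\alpha)$, the claim follows.

For $k\ge2$, take $\rho_1=\rho$. When $0<d<\infty$ we have $\rho\to1$, so $S=g^{-2}-1$ and $V=g^{-2}+g^{-1}-1$. Every sequence of radii has a subsequence to which Theorem 3 applies. This proves the lower bounds, and shows that any $d\ne k-1$ is strictly worse than the stated asymptotics. The upper bounds follow by taking $1-\rho=\gamma^{-d}$ with $d>k-1$, and letting $d$ decrease to $k-1$. ∎

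## 5 Discussion

**I) Why three.** Near a decision boundary, a coordinate of $x^k$ is the matched filter statistic plus two perturbations. They are harmless when they are much smaller than $\tau^2$. The first is interference from the other symbols, and making it harmless requires $1-\rho$ to be roughly below $1/\gamma$. The second is left over from the first iteration and has size $\tau\bar\mu^{k-1}$, where such a radius forces $\bar\mu$ to be at least of order $\tau\sqrt{\log\gamma}$. For $k=2$ this exceeds $\tau^2$ by only a factor $\sqrt{\log\gamma}$, which the Gaussian tail turns into a power of $\gamma$. For $k=3$ it is well below $\tau^2$.

**II) The first radius does not change the count.** The polytope start of [3] lowers both $S$ and $V$ to $1/(2\alpha-1)$, their smallest possible value. At $\alpha=0.8$, the two-iteration loss drops from $\gamma^{55/9}$ to $\gamma^{5/3}$. It remains unbounded, so three iterations are needed for every bounded pair $(\rho_1,\rho)$.

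**III) Scope.** The results concern fixed $k$ and bounded $\rho$, with $n\to\infty$ before $\gamma\to\infty$. They do not describe the limit $k\to\infty$. At the 13 dB of [2] we have $\gamma\approx16$, and the leading term for $k=3$ is still about $34$. The theorem is therefore consistent with the larger iteration counts observed there.

## 6 Conclusion

For each fixed number of CLuP iterations, we found the high-SNR error probability at the best radius. Three iterations are necessary and sufficient to match ML up to a factor $1+o(1)$. With $k\ge2$ iterations, the best radius falls short of the noise level by a relative amount $\gamma^{-(k-1)+o(1)}$, and loosening it all the way to the ML residual worsens the error exponent.
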